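\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Virtually Strategyproof Rules for the Facility Location Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A rule that places one facility in the convex hull of the agents is \emph{virtually strategyproof} if it is a limit in probability of unanimous mechanisms that are strategyproof in expectation. The midpoint of the extreme agents, which minimizes envy, has this property although it can be manipulated.

We characterize all virtually strategyproof rules on the real line. The monotone ones that commute with translations and scalings are exactly the midpoints of two generalized medians without phantoms. The characterization is stable, with constants independent of the number of agents. We also find the supremum of the probabilities with which a unanimous strategyproof mechanism can select a given weighted average of order statistics. For the mean of $n$ agents it is $n/(2n-2)$.

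The same method singles out envy as an objective. Let the facility lie within $\beta$ profile lengths of the agents, and build the envy ratio from any seminorm that measures inequality. For fixed $n\ge3$, the best randomized approximation ratio is $1+O(1/\beta^2)$ if the seminorm is a multiple of the maximum envy, and $1+\Theta(1/\beta)$ otherwise. Finally, in Euclidean space of dimension at least three, a continuous rule that commutes with translations and scalings is virtually strategyproof if and only if it is a dictatorship or the midpoint of two fixed agents.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In the \textit{facility location game}, agents report their locations and a planner chooses a site without using payments. Each agent wants the site to be close to her. On a line, the deterministic strategyproof mechanisms are the generalized medians \citep{Moulin1980,Border1983}. Since the work of \citet{Procaccia2009}, many randomized mechanisms have been found that do better, but much less is known about their structure.

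The study of envy has produced a surprising example. The midpoint of the two extreme agents minimizes envy, and an extreme agent can pull it towards herself by exaggerating. Nevertheless, \citet{Cai2016} found strategyproof mechanisms that select the midpoint with probability arbitrarily close to one. With the remaining probability, they place the facility far away. \citet{Ding2020} limited that distance to $\beta$ times the length of the profile. In this setting they proved that the best deterministic approximation of the \textit{envy ratio} is $1+1/\beta$, while randomization achieves $1+2/(1+\beta)^2$ for $\beta\ge1$.

So an arbitrarily small amount of randomness can make a manipulable rule truthful. If this worked for every reasonable rule, a planner who accepts a small chance of failure would have no need for approximation. This paper asks for which rules it works, and whether other measures of inequality behave as well as envy does. We call a rule \textit{virtually strategyproof} if unanimous strategyproof mechanisms converge to it in probability on every profile.

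\subsection{Our Results}

Throughout, mechanisms are unanimous, strategyproofness is in expectation, and rules take values in the convex hull of the reports.

In Section \ref{pre}, we show that the vanishing randomness leaves only one trace in the limit. It acts as a tax that depends on the reports and is the same for all agents.

In Section \ref{line}, we characterize the virtually strategyproof rules on the line, with no continuity, symmetry or invariance assumption (Theorem \ref{char}). They are the midpoints of two rules $\ell\le r$ such that no agent to the right of $\ell$ can increase $\ell$, and no agent to the left of $r$ can decrease $r$. Each of them can be selected exactly, with probability at least $\beta/(1+\beta)$, in the setting of \citet{Ding2020}. If the rule is also monotone and commutes with translations and scalings, then it is the midpoint of two deterministic strategyproof rules. Adding anonymity leaves precisely
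\[
f(\x)=\frac{x_{(i)}+x_{(j)}}2,\qquad 1\le i\le j\le n,
\]
where $x_{(i)}$ is the $i$th smallest report. These statements are stable (Theorem \ref{stable}). A rule that is selected with probability $1-\eps$ has the stated form up to $O(\eps)$ profile lengths, with absolute constants. For every weighted average of order statistics, we compute the supremum of the probabilities with which it can be selected (Theorem \ref{prob}).

In Section \ref{ineq}, we replace the maximum envy inside the envy ratio by any seminorm that vanishes exactly on constant vectors. For fixed $n\ge3$, a ratio of $1+o(1/\beta)$ is possible only for multiples of the maximum envy (Theorem \ref{envy}). This lower bound covers all randomized strategyproof mechanisms in the setting of \citet{Ding2020}.

In Section \ref{euclid}, we consider continuous rules in $\R^d$ that commute with translations and scalings. For $d\ge3$, the virtually strategyproof ones are the dictatorships and the midpoints of two fixed agents. The same holds for $d=2$ if the rule also commutes with orthogonal maps (Theorem \ref{space}).

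\subsection{Related Work}

\citet{Moulin1980} and \citet{Border1983} characterized deterministic strategyproof mechanisms on the line, and \citet{Peters1992} studied anonymous Pareto optimal ones in Euclidean space. \citet{Ehlers2002} characterized randomized mechanisms on the line when lotteries are compared by stochastic dominance, which is a stronger requirement than ours.

For expected distances, \citet{Feldman2013} gave a large family of strategyproof mechanisms on trees and asked for a characterization. Their mechanisms select a weighted average of suitable strategyproof rules with probability $1/2$. The construction in Theorem \ref{prob} modifies theirs. \citet{Tang2020} proved that unanimous, translation invariant, \emph{group} strategyproof mechanisms in strictly convex spaces are supported on the segment between two fixed agents. Theorem \ref{space} has a similar conclusion under individual incentive constraints. Like their proof, ours merges agents to reach the case $n=3$ and uses the Lipschitz continuity of an agent's cost. \citet{Procaccia2018} studied the tradeoff between approximation and variance. Variance penalizes rare distant outcomes, while convergence in probability does not.

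The closest works are \citet{Cai2016} and \citet{Ding2020}. The use of rare distant locations comes from the former. The envy ratio for facility location, the relative interval and the $O(1/\beta^2)$ bound come from the latter. \citet{Aziz2025} improved the randomized bounds for the envy ratio on a fixed interval. \citet{Marsh1994} surveyed inequality measures for location problems, and \citet{Walsh2025} studied strategyproof mechanisms for the Gini index. \citet{Gomes2026} and \citet{Nguyen2026} deter exaggeration by letting the facility move into an extra dimension.

The word ``virtual'' is borrowed from implementation in Nash equilibrium \citep{Matsushima1988,Abreu1991}, where small perturbations make almost every rule implementable. \citet{Nissim2012} obtain truthfulness from a rare punishment that restricts how agents may use the outcome. Our tax is a form of money burning \citep{Hartline2008} in which everyone must burn the same amount.

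\section{Preliminaries}\label{pre}

The set of agents is $N=\{1,\dots,n\}$, with $n\ge2$. A profile is $\x=(x_1,\dots,x_n)\in(\R^d)^n$, and $|\cdot|$ is the Euclidean norm. In Sections \ref{line} and \ref{ineq} we take $d=1$.

\textbf{Notations.} The diameter of $\x$ is $L(\x)$. On the line, $lm(\x)$ and $rm(\x)$ are the smallest and largest reports, and $\hat y$ is the point of $[lm(\x),rm(\x)]$ nearest to $y$. We omit the argument $\x$ when it is clear. The profile $\x\vee t$ has coordinates $\max\{x_i,t\}$, and $\one_S$ is the indicator vector of $S\subseteq N$.

\textbf{Mechanisms.} A mechanism $M$ assigns to each profile a distribution $M(\x)$ on $\R^d$ with finite first moment. We write $Y$ for a location drawn from it. \emph{All mechanisms are assumed to be unanimous}: if everyone reports $a$, then $Y=a$. A mechanism is \textit{strategyproof} if no agent $i$ can decrease $\E|Y-x_i|$ by changing her report. A mechanism on the line uses the \textit{$\beta$-relative interval} if $Y\in[lm-\beta L,\,rm+\beta L]$ on every profile. This restriction already implies unanimity.

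\textbf{Rules.} A \textit{rule} is a function $f$ that maps each profile to a point of its convex hull. It is \textit{equivariant} if $f(a\x+b)=af(\x)+b$ for all $a>0$ and $b\in\R^d$. It is \textit{anonymous} if it is invariant under permutations of the agents. On the line, it is \textit{monotone} if it is nondecreasing in every report.

\begin{definition}
A rule $f$ is \textit{virtually strategyproof} if there are strategyproof mechanisms $M_1,M_2,\dots$ such that $M_k(\x)$ converges to $f(\x)$ in probability for every $\x$. A mechanism is \textit{$\eps$-close} to $f$ if $\Pr\{|Y-f(\x)|>\eps L(\x)\}\le\eps$ for every $\x$.
\end{definition}

\textbf{Committee Rules.} For a nonempty family $\mathcal W$ of nonempty subsets of $N$, the \textit{committee rule} of $\mathcal W$ on the line is
\[
m(\x)=\max_{S\in\mathcal W}\ \min_{i\in S}x_i .
\]
These are the generalized medians without phantoms. They are strategyproof and are determined by their values on the profiles $\one_S$. The class is closed under maxima, minima and the reflection $m\mapsto-m(-\,\cdot)$. Its anonymous members are the order statistics.

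\textbf{Taxes.} A \textit{taxed mechanism} is a pair $(M,B)$, where $B(\x)\ge0$, and $B(\x)=0$ whenever $L(\x)=0$. When $\x$ is reported, the cost of a point $t$ is
\[
V(t;\x)=\E_{Y\sim M(\x)}|Y-t|+B(\x).
\]
The pair is strategyproof if $V(x_i;\x)\le V(x_i;(x_i',\x_{-i}))$ for all $\x$, $i$ and $x_i'$. Ordinary mechanisms are the case $B=0$. Taxes serve only as a tool in the proofs.

Part (a) of the next lemma is the partial group strategyproofness of \citet{Lu2010}.

\begin{lemma}\label{group}
Every strategyproof taxed mechanism has the following properties.
\begin{enumerate}
\item[(a)] If $x_i=t$ for every $i$ with $x_i\ne z_i$, then $V(t;\x)\le V(t;\z)$.
\item[(b)] $V(x_i;\x)\le(n-1)L(\x)$ for every $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), change the reports one at a time. Each step is a misreport by an agent at $t$, so it does not decrease the cost of $t$.

For (b), let all agents at $x_i$ move to another occupied point $x_j$, giving $\z$. By (a), $V(x_i;\x)\le V(x_i;\z)\le L(\x)+V(x_j;\z)$. At most $n-1$ such steps lead to a unanimous profile, where the cost is zero.
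\end{proof}

\begin{lemma}\label{limit}
If $f$ is virtually strategyproof, then $(f,B)$ is a strategyproof taxed mechanism for some $B$.
\end{lemma}

\begin{proof}
Let $V_k$ be the cost function of $M_k$, and put $B_k(\x)=V_k(f(\x);\x)$. Lemma \ref{group}(b) gives $0\le B_k(\x)\le nL(\x)$. The function $y\mapsto|y-t|-|y-f(\x)|$ is bounded and continuous, so
\[
V_k(t;\x)-B_k(\x)\longrightarrow|f(\x)-t| .
\]
By Tychonoff's theorem, $(B_k)$ has a cluster point $B$ in $\prod_{\x}[0,nL(\x)]$. Each incentive constraint involves only two profiles, so it passes to $(f,B)$.
\end{proof}

\section{Virtually Strategyproof Rules on a Line}\label{line}

The characterization uses two one-sided forms of strategyproofness.

\begin{definition}
A rule $r$ is an \textit{upper rule} if $r(\x)\le\max\{x_i,r(x_i',\x_{-i})\}$ for all $\x$, $i$ and $x_i'$. A rule $\ell$ is a \textit{lower rule} if $\ell(\x)\ge\min\{x_i,\ell(x_i',\x_{-i})\}$ for all $\x$, $i$ and $x_i'$.
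\end{definition}

Equivalently, truthful reporting minimizes $(r-x_i)^+$ and $(x_i-\ell)^+$, respectively. Every committee rule $m$ is an upper rule. Indeed, let $\x'=(x_i',\x_{-i})$ and $t=\max\{x_i,m(\x')\}$. Then $\{j:x_j>t\}\subseteq\{j:x_j'>t\}$, and the latter set contains no member of $\mathcal W$. Hence $m(\x)\le t$. By reflection, $m$ is also a lower rule.

\subsection{Removing the Tax}

We first show that a tax can be replaced by rare distant outcomes. This extends the idea of \citet{Cai2016}.

\begin{lemma}\label{remove}
Let $(M,B)$ be a strategyproof taxed mechanism with $Y\in[lm,rm]$ and $B\le L/2$ on every profile. For every $\beta>0$, there is a strategyproof mechanism on the $\beta$-relative interval that runs $M$ with probability $\beta/(1+\beta)$.
\end{lemma}

\begin{proof}
Put $\eta=1/(1+\beta)$. Run $M$ with probability $1-\eta$, and select each of
\[
lm,\qquad rm,\qquad lm-2\beta B,\qquad rm+2\beta B
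\]
with probability $\eta/4$. The distances from a point $t$ to the last two locations sum to at least $L+4\beta B$, with equality for $t\in[lm,rm]$. Moreover, $|t-lm|+|t-rm|+L$ is twice the diameter of the reports together with $t$. Since $\eta\beta=1-\eta$, the expected distance from $t$ under reports $\z$ is at least
\[
(1-\eta)V(t;\z)+\frac\eta2\operatorname{diam}\{t,z_1,\dots,z_n\},
\]
with equality if $t$ is one of the reports. For an agent at $t$, reporting $t$ minimizes both terms.
\end{proof}

\subsection{The Characterization}

Fix a strategyproof taxed mechanism. We sweep the leftmost agents to the right, collecting the other agents on the way, and record the cost of the moving group:
\[
\varphi_\x(t)=V(t;\x\vee t),\qquad t\in[lm(\x),rm(\x)].
\]
We also define
\[
r_0(\x)=lm+V(lm;\x),\qquad \ell_0(\x)=rm-V(rm;\x).
\]
For a deterministic pair $(f,B)$, these equal $f+B$ and $f-B$.

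\begin{lemma}\label{sweep}
The function $\varphi_\x$ is $1$-Lipschitz and vanishes at $rm$. Wherever it is differentiable,
\begin{equation}\label{slope}
\varphi_\x'(t)\le2\Pr\nolimits_{Y\sim M(\x\vee t)}\{Y\le t\}-1 .
\end{equation}
Moreover, $r_0(\x)\le t+\varphi_\x(t)$ for all $t\in[lm,rm]$, and
\begin{equation}\label{ends}
lm\le\ell_0\le r_0\le rm,\qquad \ell_0+r_0=2\,\E\hat Y .
\end{equation}
\end{lemma}

\begin{proof}
Let $t<s$ and $Y\sim M(\x\vee t)$. Lemma \ref{group}(a) gives $\varphi_\x(s)\le V(s;\x\vee t)$. Hence
\[
\varphi_\x(s)-\varphi_\x(t)\le\E\big(|Y-s|-|Y-t|\big)\le(s-t)\big(2\Pr\{Y<s\}-1\big).
\]
Letting $s\downarrow t$ gives \eqref{slope}. If no report lies in $(t,s)$, Lemma \ref{group}(a) also gives $\varphi_\x(t)\le V(t;\x\vee s)\le\varphi_\x(s)+s-t$. So $\varphi_\x$ is $1$-Lipschitz. It vanishes at $rm$ by unanimity.

It follows that $r_0=lm+\varphi_\x(lm)\le t+\varphi_\x(t)$. Taking $t=rm$ gives $r_0\le rm$, and by reflection $\ell_0\ge lm$. The triangle inequality gives $V(lm;\x)+V(rm;\x)\ge L$, that is, $\ell_0\le r_0$. The last identity follows from $|y-lm|-|y-rm|=2\hat y-lm-rm$.
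\end{proof}

If the mechanism is almost deterministic, the cost of the moving group falls at almost full speed until it is almost zero.

\begin{lemma}\label{fall}
Suppose that $M$ is $\eps$-close to a rule $f$, where $0\le\eps\le1/8$. Let $t\in[lm,rm]$ and $D=rm-t$. Then:
\begin{enumerate}
\item[(a)] $|f(\x)-(\ell_0(\x)+r_0(\x))/2|\le2\eps L$;
\item[(b)] $f(\x\vee t)-t\ge\varphi_\x(t)/2-2\eps D$;
\item[(c)] if $f(\x\vee t)-t>\eps D$ and $\varphi_\x'(t)$ exists, then $\varphi_\x'(t)\le-(1-2\eps)$;
\item[(d)] $\varphi_\x(t)\le\max\{6\eps D,\ \varphi_\x(lm)-(1-2\eps)(t-lm)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|\hat Y-f|\le\min\{|Y-f|,L\}$, so (a) follows from \eqref{ends}. At the profile $\x\vee t$, the length is $D$, $r_0=t+\varphi_\x(t)$ and $\ell_0\ge t$. Thus (a) implies (b). Under the hypothesis of (c), the probability in \eqref{slope} is at most $\eps$, which proves (c).

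Let $\psi(t)$ be the right side of (d). Its slopes are at least $-(1-2\eps)$, because $6\eps\le1-2\eps$. If $\varphi_\x(t)>\psi(t)$, then $\varphi_\x(t)>6\eps D$, and (b) shows that (c) applies. So the Lipschitz function $\varphi_\x-\psi$ is nonincreasing on every interval where it is positive. It is not positive at $lm$, and therefore it is never positive.
\end{proof}

We prove the stable form of the characterization first. The exact form will be the case $\eps=0$.

\begin{theorem}\label{stable}
Suppose that a strategyproof mechanism on the line, with or without a tax, is $\eps$-close to a rule $f$.
\begin{enumerate}
\item[(a)] If $0\le\eps\le1/8$, there are a lower rule $\ell$ and an upper rule $r$ such that, on every profile,
\[
\Big|f-\frac{\ell+r}2\Big|\le9\eps L\qquad\text{and}\qquad\ell\le r+12\eps L .
\]
\item[(b)] If $0\le\eps\le1/18$ and $f$ is monotone and equivariant, there are committee rules $m,m'$ with $|f-(m+m')/2|\le8\eps L$ on every profile. If $f$ is also anonymous, they can be taken to be order statistics.
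\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part (a).} With the convention $\max\emptyset=-\infty$, define
\begin{equation}\label{defr}
r(\x)=\inf_{\z\in\R^n}\ \max\Big\{r_0(\z)+8\eps L(\z),\ \max_{j:\,z_j\ne x_j}x_j\Big\}.
\end{equation}
Every term of the infimum is at least $lm(\x)$. The term of the unanimous profile at $lm(\x)$ is at most $rm(\x)$. So $r$ is a rule. For each $\z$, the term for $\x$ is at most the maximum of $x_i$ and the term for $(x_i',\x_{-i})$. So $r$ is an upper rule. We claim that
\begin{equation}\label{approx}
r_0(\x)-6\eps L(\x)\le r(\x)\le r_0(\x)+8\eps L(\x).
\end{equation}
The choice $\z=\x$ gives the second inequality.

For the first, fix $\z$ and let $t$ be its term in \eqref{defr}. We must show that $r_0(\x)\le t+6\eps L(\x)$. By \eqref{ends}, we may assume $t<rm(\x)$. Put $s=r_0(\z)$, so that $t-s\ge8\eps L(\z)$. Since $\varphi_\z(lm(\z))=s-lm(\z)$, Lemma \ref{fall}(d) gives
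\[
\varphi_\z(s)\le\max\{6\eps L(\z),\,2\eps(s-lm(\z))\}=6\eps L(\z).
\]
Obtain $\w$ from $\x$ by moving every agent with $x_j\le t$ to $s$. There is at least one such agent, so $lm(\w)=s$. Every other agent has $w_j=x_j=z_j>t$. Lemma \ref{group}(a) therefore gives
\[
\varphi_\w(s)\le V(s;\z\vee s)=\varphi_\z(s)\le6\eps L(\z).
\]
Now sweep $\w$ from $s$ to $t$. We have $(1-2\eps)(t-s)\ge6\eps L(\z)$ and $rm(\w)=rm(\x)$. So Lemma \ref{fall}(d) yields
\[
\varphi_\w(t)\le6\eps(rm(\x)-t)\le6\eps L(\x).
\]
Finally, $\w\vee t=\x\vee t$. Hence $r_0(\x)\le t+\varphi_\x(t)\le t+6\eps L(\x)$, which proves \eqref{approx}.

By reflection, there is a lower rule $\ell$ with $\ell_0-8\eps L\le\ell\le\ell_0+6\eps L$. Part (a) follows from Lemma \ref{fall}(a) and $\ell_0\le r_0$.

\textbf{Part (b).} Let $\mathcal W=\{S:f(\one_S)>\eps\}$. This family is closed under supersets, contains $N$ and does not contain $\emptyset$. Let $m$ be its committee rule. If $f$ is anonymous, then $m$ is an order statistic.

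Take $S\in\mathcal W\setminus\{N\}$. By equivariance, $f(\one_S\vee t)-t>\eps(1-t)$ for all $t\in[0,1)$. Lemma \ref{fall}(c) gives $\varphi_{\one_S}(0)\ge1-2\eps$, and then Lemma \ref{fall}(b) gives $f(\one_S)\ge1/2-3\eps$. Thus $f(\one_S)\ge1/3$ for all $S\in\mathcal W$.

Fix $\x$ with $L>0$ and write $m=m(\x)$. The set $S=\{i:x_i\ge m\}$ belongs to $\mathcal W$. For $lm\le t<m-3\eps L$, we have $\x\vee t\ge t+(m-t)\one_S$ coordinatewise. Hence
\[
f(\x\vee t)-t\ge(m-t)/3>\eps L .
\]
Lemma \ref{fall}(c) and $\varphi_\x\ge0$ give $\varphi_\x(lm)\ge(1-2\eps)(m-3\eps L-lm)$. So $r_0\ge m-5\eps L$.

The set $T=\{i:x_i>m\}$ does not belong to $\mathcal W$, and $\x\vee m\le m+L\one_T$. Hence $f(\x\vee m)-m\le\eps L$. Lemma \ref{fall}(b) gives $\varphi_\x(m)\le6\eps L$, so $r_0\le m+6\eps L$.

We have shown that $|r_0-m|\le6\eps L$. By reflection, $|\ell_0-m'|\le6\eps L$ for a committee rule $m'$. Lemma \ref{fall}(a) completes the proof.
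\end{proof}

\begin{theorem}\label{char}
For a rule $f$ on the line, the following are equivalent.
\begin{enumerate}
\item[(i)] $f$ is virtually strategyproof.
\item[(ii)] $f=(\ell+r)/2$ for a lower rule $\ell$ and an upper rule $r$ with $\ell\le r$.
\item[(iii)] For every $\beta>0$, some strategyproof mechanism on the $\beta$-relative interval selects $f(\x)$ with probability at least $\beta/(1+\beta)$ on every profile $\x$.
\end{enumerate}
A monotone equivariant rule satisfies these conditions if and only if it is the midpoint of two committee rules. An anonymous monotone equivariant rule satisfies them if and only if it is the midpoint of two order statistics.
\end{theorem}

\begin{proof}
Assume (i). Lemma \ref{limit} gives a strategyproof taxed mechanism that is $0$-close to $f$. Theorem \ref{stable} with $\eps=0$ yields (ii), as well as the necessity in the last two statements.

Assume (ii), and put $B=(r-\ell)/2\le L/2$. Then
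\[
|t-f|+B=\max\{(r-t)^+,(t-\ell)^+\}.
\]
An agent at $t$ minimizes both terms by reporting truthfully. So $(f,B)$ is strategyproof, and Lemma \ref{remove} gives (iii). Letting $\beta\to\infty$ shows that (iii) implies (i).

Finally, the midpoint of two committee rules $m,m'$ satisfies (ii) with $\ell=\min\{m,m'\}$ and $r=\max\{m,m'\}$.
\end{proof}

\subsection{Weighted Averages}

For a rule $f$, let $p^*(f)$ be the supremum of all $p$ such that some strategyproof mechanism selects $f(\x)$ with probability at least $p$ on every profile. We compute it for a class that contains all weighted averages of two or more order statistics.

\begin{theorem}\label{prob}
Let $m_1\le\dots\le m_k$ be distinct committee rules, with $k\ge2$. Let $f=\sum_jw_jm_j$, where the weights are positive and sum to one. Then
\[
p^*(f)=\frac1{2(1-\min\{w_1,w_k\})}.
\]
In particular, $p^*=n/(2n-2)$ for the mean of the reports.
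\end{theorem}

\begin{proof}
\textbf{Upper bound.} Suppose that a strategyproof mechanism selects $f$ with probability at least $p$. Choose $S$ with $m_{k-1}(\one_S)=0$ and $m_k(\one_S)=1$, and write $\varphi=\varphi_{\one_S}$. For $t\in[0,1)$, we have $f(\one_S\vee t)=t+w_k(1-t)$. Let $q(t)=\Pr\{Y\le t\}$ at this profile. By \eqref{ends},
\[
\varphi(t)\le2(\E\hat Y-t)\le2(1-t)\big(pw_k+1-p-q(t)\big).
\]
By \eqref{slope}, $\varphi'(t)\le2q(t)-1$ almost everywhere. Combining the two bounds eliminates $q(t)$:
\[
\Big(\frac{\varphi(t)}{1-t}\Big)'=\frac1{1-t}\Big(\varphi'(t)+\frac{\varphi(t)}{1-t}\Big)\le\frac{1-2p(1-w_k)}{1-t}.
\]
If $2p(1-w_k)>1$, integration makes $\varphi(t)$ negative for $t$ near $1$, which is impossible. So $2p(1-w_k)\le1$. By reflection, $2p(1-w_1)\le1$.

\textbf{Lower bound.} Put $w=\min\{w_1,w_k\}$ and $p=1/(2-2w)$. Let $w_j'=w_j-w$ for $j\in\{1,k\}$, and $w_j'=w_j$ otherwise. Select $f$ with probability $p$ and each $m_j$ with probability $pw_j'$. These probabilities sum to one. Impose the tax $B=pw(m_k-m_1)\le L/2$.

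Suppose that an agent at $t$ raises her report. Each $m_j$ increases by some $\Delta_j\ge0$. Since $m_j$ is a lower rule, $\Delta_j=0$ whenever $m_j(\x)<t$. So $|t-m_j|$ increases by exactly $\Delta_j$. Let $\Delta=\sum_jw_j\Delta_j$, and let $\delta$ be the change in $|t-f|$. Her cost changes by
\[
p\Big(\delta+\sum_jw_j'\Delta_j+w(\Delta_k-\Delta_1)\Big)=p(\delta+\Delta-2w\Delta_1).
\]
If $\Delta_1=0$, this is nonnegative because $\delta\ge-\Delta$. If $\Delta_1>0$, then $t\le m_1(\x)\le f(\x)$. In that case $\delta=\Delta\ge w\Delta_1$, and the change is again nonnegative. Lowering the report is symmetric.

The taxed mechanism is therefore strategyproof. Lemma \ref{remove} gives $p^*(f)\ge p\beta/(1+\beta)$ for every $\beta>0$.
\end{proof}

\subsection{Discussion}

Both hypotheses in the second part of Theorem \ref{char} are needed. Take $n=3$ and $\ell=x_{(1)}$. The upper rule $r=\max\{x_{(1)},2x_{(2)}-x_{(3)}\}$ gives a virtually strategyproof rule that is equivariant but not monotone. The upper rule $r=\max\{x_{(1)},x_{(3)}-1\}$ gives one that is monotone but not equivariant.

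The linear dependence on $\eps$ in Theorem \ref{stable}(b) is optimal. By Theorem \ref{prob}, the rule $\frac{1-\eps}2lm+\frac{1+\eps}2rm$ has $p^*=1/(1+\eps)>1-\eps$. On profiles with two locations, it is at distance at least $\eps L/2$ from every midpoint of two committee rules.

Theorem \ref{prob} also shows that the probability $1/2$ that \citet{Feldman2013} place on the mean is asymptotically the largest possible.

\section{Inequality Measures on a Relative Interval}\label{ineq}

In this section the facility lies in the $\beta$-relative interval. As in \citet{Ding2020}, agent $i$ has utility $u_i=(1+\beta)L-|y-x_i|$, and the envy ratio is $ER=\max_iu_i/\min_iu_i$.

An \textit{inequality measure} is a seminorm $I$ on $\R^n$ that vanishes exactly on the constant vectors. Examples are the maximum envy $\max_iu_i-\min_iu_i$, the total envy $\sum_{i<j}|u_i-u_j|$ that underlies the Gini index, and the standard deviation. Define
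\[
ER_I(y,\x)=1+\frac{I(u_1,\dots,u_n)}{\min_iu_i},
\]
with value $+\infty$ if $\min_iu_i=0$. When $I$ is the maximum envy, $ER_I=ER$. The approximation ratio of a mechanism is the supremum of $\E\,ER_I(Y,\x)/\min_yER_I(y,\x)$ over profiles with $L>0$. Let $\rho_I(\beta)$ be the infimum of this ratio over strategyproof mechanisms on the $\beta$-relative interval.

\begin{theorem}\label{envy}
Fix $n\ge3$ and an inequality measure $I$, and let $\beta\to\infty$. If $I$ is a multiple of the maximum envy, then $\rho_I(\beta)=1+O(1/\beta^2)$. Otherwise, $\rho_I(\beta)=1+\Theta(1/\beta)$. The constants may depend on $n$ and $I$.
\end{theorem}

\begin{proof}
\textbf{Upper bounds.} For $\beta\ge1$, \citet{Ding2020} give a strategyproof mechanism on the $\beta$-relative interval with approximation ratio $1+2/(1+\beta)^2$ for $ER$. If $I$ is $c$ times the maximum envy, then $ER_I=1+c(ER-1)$. Since $\min_yER\le1+1/\beta\le2$, their mechanism has ratio at most $1+4c/(1+\beta)^2$ for $ER_I$. For any $I$, the rule $lm$ has ratio at most $1+C/\beta$, where $C$ is the maximum of $I$ on $[0,1]^n$.

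\textbf{Lower bound.} Suppose that $\liminf_{\beta\to\infty}\beta(\rho_I(\beta)-1)=0$. We show that $I$ is a multiple of the maximum envy. Choose $\beta_k\to\infty$ and strategyproof mechanisms $M_k$ with ratios $1+o(1/\beta_k)$. Write $Y_k$ and $V_k$ for their outcomes and cost functions.

Let $J(y,\x)=I(|y-x_1|,\dots,|y-x_n|)$, which equals $I(u_1,\dots,u_n)$. It is continuous in $y$, and it is bounded because $J(y,\x)=J(\hat y,\x)$. For $y\in[lm,rm]$,
\[
1+\frac{\E J(Y_k,\x)}{(1+\beta_k)L}\le\big(1+o(1/\beta_k)\big)\Big(1+\frac{J(y,\x)}{\beta_kL}\Big).
\]
Consequently,
\begin{equation}\label{regret}
\limsup_k\E J(Y_k,\x)\le J(y,\x)\qquad\text{for all }y\in[lm,rm].
\end{equation}

First consider a profile with two locations, where $S$ is the set of agents at one of them. Here $J(y,\x)=|2\hat y-lm-rm|\,I(\one_S)$. By \eqref{regret}, $Y_k$ converges in probability to the midpoint. Apply this to the profiles $\one_S\vee t$. By Lemma \ref{sweep}, the derivative of $\varphi_{\one_S}$ under $M_k$ tends to $-1$ almost everywhere. Bounded convergence gives $V_k(0;\one_S)\to1$, and by reflection $V_k(1;\one_S)\to1$. Since $Y_k\to1/2$ in probability at $\one_S$, we also have $V_k(1/2;\one_S)-V_k(0;\one_S)\to-1/2$. So $V_k(1/2;\one_S)\to1/2$.

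Next, partition $N$ into nonempty sets $P,Q,R$, and let $\x$ place them at $0,1/2,1$. Lemma \ref{group}(a), applied to the agents of $Q$, gives
\begin{gather*}
V_k(0;\x)\ge V_k(0;\one_R),\qquad V_k(1;\x)\ge V_k(1;\one_{Q\cup R}),\\
V_k(1/2;\x)\le V_k(1/2;\one_R).
\end{gather*}
Now $|y|+|y-1|-2|y-1/2|=(1-2|y-1/2|)^+$. It follows that at $\x$
\[
\liminf_k\E(1-2|Y_k-1/2|)^+\ge1+1-1=1 .
\]
So $Y_k\to1/2$ in probability at $\x$ as well. By \eqref{regret}, the point $1/2$ minimizes $J(\cdot,\x)$ on $[0,1]$. Comparing it with $3/4$ and with $5/8$ gives
\begin{equation}\label{compare}
I(\one_Q)\le I(\one_P),\qquad I(\one_Q)\le I\big(\one_P+\tfrac12\one_R\big).
\end{equation}

The first inequality holds for every partition, so it is an equality. Thus $I(\one_S)$ has a common value $c>0$ for $1\le|S|\le n-2$. This extends to $|S|=n-1$, because $I(\one_S)=I(\one_{N\setminus S})$. By convexity, $I\le c$ on $[0,1]^n$.

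Take $P=\{i\}$ and $Q=\{j\}$. The second inequality in \eqref{compare} says that $I\ge c$ at the center of the face $\{v\in[0,1]^n:v_i=1,\ v_j=0\}$. The face is symmetric about its center, so convexity forces $I=c$ on the whole face. Every nonconstant vector lies in such a face after we subtract its minimum and divide by its range. Hence $I(v)=c(\max_iv_i-\min_iv_i)$ for all $v$.
\end{proof}

For example, the rate is $1+\Theta(1/\beta)$ for the standard deviation when $n\ge3$, and for the total envy when $n\ge4$. For these measures, randomization can improve the excess ratio of the deterministic rule $lm$ only by a factor that stays bounded as $\beta\to\infty$.

\section{Virtually Strategyproof Rules in Euclidean Space}\label{euclid}

\begin{theorem}\label{space}
Let $f$ be a continuous equivariant rule in $\R^d$, with $d\ge2$. If $d=2$, assume also that $f$ commutes with all orthogonal maps. Then $f$ is virtually strategyproof if and only if there are agents $i,j$, possibly equal, such that $f(\x)=(x_i+x_j)/2$ for all $\x$.
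\end{theorem}

In the next three lemmas, $f$ satisfies the hypotheses of the theorem, and $(f,B)$ is a strategyproof taxed mechanism. By Lemma \ref{group}(a), these properties are preserved when we merge a group of agents into one agent. If we restrict the reports to a line, the facility stays on that line, so the results of Section \ref{line} apply.

\subsection{Two Reductions}

\begin{lemma}\label{two}
For each nonempty $S\subsetneq N$, there is $v(S)\in\{0,1/2,1\}$ with the following property. If $S$ is at $b$ and $N\setminus S$ is at $a$, then $f=a+v(S)(b-a)$. The tax is $|a-b|/2$ if $v(S)=1/2$, and zero otherwise.
\end{lemma}

\begin{proof}
For $a\ne b$, write $f=a+\lambda(b-a)$. By equivariance, $\lambda$ depends only on the direction of $b-a$. Restrict the reports to the line through $a$ and $b$. By \eqref{ends}, both $f-B$ and $f+B$ lie between $a$ and $b$. So $B=0$ if $\lambda\in\{0,1\}$.

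If $0<\lambda<1$, Lemma \ref{fall}(c) with $\eps=0$ gives $\varphi_\x(lm)=L$, that is, $f+B=rm$. By reflection, $f-B=lm$. Hence $\lambda=1/2$ and $B=|a-b|/2$. Finally, $\lambda$ is continuous on the connected sphere of directions, so it is constant.
\end{proof}

\begin{lemma}\label{extend}
Fix agents $i,j$, possibly equal, and put $g=(x_i+x_j)/2$ and $h=|x_i-x_j|/2$. Suppose that $(f,B)=(g,h)$ whenever all the other agents share one location. Then $(f,B)=(g,h)$ on every profile.
\end{lemma}

\begin{proof}
We use induction on the number $K$ of distinct locations of the other agents. Let $K\ge2$. Compare $\x$ with the profile in which all these agents are at $f(\x)$. Lemma \ref{group}(a) gives $B\ge|f-g|+h$.

Let $a$ be one of the $K$ locations. Those of the other agents who are at $a$ can move to another of these locations. By induction, $|a-f|+B\le|a-g|+h$. The two inequalities give $|a-f|+|f-g|\le|a-g|$, so $f\in[a,g]$.

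If two of the $K$ locations are not collinear with $g$, it follows that $f=g$. Otherwise, perturb the $K$ locations and use continuity to obtain $f=g$. The two inequalities then give $B=h$.
\end{proof}

\subsection{Three Agents}

\begin{lemma}\label{three}
Let $n=3$ and $v_i=v(\{i\})$. Up to relabeling, $(v_1,v_2,v_3)$ is $(1,0,0)$ or $(1/2,1/2,0)$. In the second case, $f=(x_1+x_2)/2$ and $B=|x_1-x_2|/2$ on every profile.
\end{lemma}

\begin{proof}
Call a profile a \textit{triangle} if it is not collinear, and let $\{i,j,k\}=\{1,2,3\}$. For fixed $\x_{-i}$, put $c_i(t)=V(t;(t,\x_{-i}))$. By strategyproofness, $c_i$ is a pointwise minimum of $1$-Lipschitz functions, so it is $1$-Lipschitz.

\textbf{Claim 1.} \textit{Let $\x$ be a triangle with $y=f(\x)\ne x_i$. Let the ray from $x_i$ through $y$ meet $[x_j,x_k]$ at $s$. Then some $t\in[y,s]$ satisfies $f(t,\x_{-i})=t$ and $B(\x)=|y-t|+B(t,\x_{-i})$.}

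Let $Z$ be the closed set of points $t\in[y,s]$ with $c_i(t)\le c_i(x_i)-|t-x_i|$. By the Lipschitz property, equality holds on $Z$. We have $y\in Z$, because $c_i(y)\le V(y;\x)=B(\x)$. Let $t$ be the point of $Z$ farthest from $x_i$, and let $(y',B')$ be the outcome at $(t,\x_{-i})$. Then
\[
c_i(x_i)\le|x_i-y'|+B'\le|x_i-t|+c_i(t)=c_i(x_i).
\]
So equality holds, and $t\in[x_i,y']$. As $y'$ lies in the convex hull of $\x$, we get $y'\in[t,s]$. Also $c_i(y')\le B'=c_i(x_i)-|y'-x_i|$, so $y'\in Z$. Hence $y'=t$, and $B'=c_i(t)=B(\x)-|y-t|$.

\textbf{Claim 2.} \textit{If $\x$ is a triangle and $f(\x)=x_i$, then $B(\x)=0$ and $v_j=v_k=0$.}

Apply Claim 1 to agent $j$. Here $y=s=t=x_i$. So the facility is at $x_i$ when agents $i$ and $j$ are both there, and the tax is unchanged. Lemma \ref{two} gives $v_k=0$ and $B(\x)=0$. Symmetrically, $v_j=0$.

Up to relabeling, there are four cases.

\textbf{Case 1.} $v_1=1$. Lemmas \ref{two} and \ref{extend} give $f=x_1$, so $v_2=v_3=0$.

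\textbf{Case 2.} $v_1=v_2=1/2$ and $v_3\in\{0,1/2\}$. Put $g=(x_1+x_2)/2$ and $h=|x_1-x_2|/2$.

First let $x_3\in[x_1,x_2]$. Agent 3's incentive constraint gives $V(x_1;\x)\ge V(x_1;(x_1,x_2,x_1))=2h$, and likewise $V(x_2;\x)\ge2h$. By \eqref{ends}, both costs are at most $2h$. Hence $(f,B)=(g,h)$.

By Claim 2, the facility is never at a vertex of a triangle. So Claim 1 always applies, and it gives $t=s$. Applying it to agent 3, we obtain, for every triangle,
\begin{equation}\label{median}
f\in[x_3,g],\qquad B=|f-g|+h .
\end{equation}
If $v_3=1/2$, then \eqref{median} holds for all three sides. So $f$ is the centroid, and $B$ equals half of any side plus a third of the median to that side. For the triangle $(0,0),(1,0),(0,1)$, this gives both $B=2\sqrt2/3$ and $B=1/2+\sqrt5/6$, a contradiction.

Thus $v_3=0$. By reporting $x_2$, agent 1 gets cost $2h$. With \eqref{median}, this gives $|x_1-f|+|f-g|\le h$, so $f\in[x_1,g]$. Likewise $f\in[x_2,g]$. Hence $f=g$ on triangles, and by continuity on all profiles. Agent 3 now has no influence on $f$, so by strategyproofness she has none on $B$. Placing her at $x_1$ shows that $B=h$.

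\textbf{Case 3.} $(v_1,v_2,v_3)=(1/2,0,0)$. By Claim 2, the facility is never at agent 2's vertex of a triangle. Given a triangle $\x$, Claim 1 for agent 2 therefore gives $s\in[x_1,x_3]$ with $f(\z)=s$, where $\z=(x_1,s,x_3)$. We have
\[
V(x_3;\z)\ge V(x_3;(x_1,x_3,x_3))=|x_1-x_3| ,
\]
so $B(\z)\ge|s-x_1|$. On the other hand, agent 1 can report $s$ and obtain the facility $s$ with no tax. So $B(\z)=0$ and $s=x_1$.

Thus $f(\x)\in[x_2,x_1]$, and symmetrically $f(\x)\in[x_3,x_1]$. Hence $f=x_1$ on all triangles. By continuity $v_1=1$, a contradiction.

\textbf{Case 4.} $v_1=v_2=v_3=0$. We show that the outcome is determined by three circular arcs, and that two of them prescribe different taxes.

An agent who copies another agent's report obtains that location with no tax. So on every profile
\begin{equation}\label{copy}
|x_k-f|+B\le|x_k-x_i|\qquad\text{for all }i\ne k .
\end{equation}
If $x_i\in[x_j,x_k]$, these inequalities for agents $j$ and $k$ force $B=0$ and $f=x_i$. Hence the set $K_i=\{t:c_i(t)=0\}$, which depends only on $\x_{-i}$, contains $[x_j,x_k]$. Together with Claim 2, this shows that the point $t$ of Claim 1 always lies in $K_i$. So for every triangle there is $t_i\in K_i$ in its convex hull with
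\begin{equation}\label{nearest}
f\in[x_i,t_i],\qquad B=|f-t_i|,\qquad c_i(x_i)=|x_i-t_i|=\operatorname{dist}(x_i,K_i).
\end{equation}
Here $t_i=x_i$ if $f=x_i$, and the last equality uses the Lipschitz property. Moreover,
\begin{equation}\label{vertex}
f=x_i\iff t_j=x_i .
\end{equation}
Indeed, if $f=x_i$, then $B=0$, so $t_j=f$. If $t_j=x_i$, then $f\in[x_j,x_i]$ and $B=|f-x_i|$. Then \eqref{copy} gives $f\in[x_k,x_i]$, so $f=x_i$.

\textit{Step 1. For a triangle, whether $f=x_i$ depends only on the directions of the two sides at $x_i$.} Suppose that $f=x_i$, so that $x_i$ is a nearest point of $K_j$ to $x_j$. Move agent $j$ into the open segment $(x_i,x_j)$. The set $K_j$ is unchanged, and $x_i$ is now its unique nearest point to her. By \eqref{vertex}, the facility stays at $x_i$. So we may shorten either side, and equivariance lets us reach all side lengths.

\textit{Step 2. It depends only on the angle at $x_i$.} For $d=2$, this follows from the extra hypothesis. Let $d\ge3$. Consider points $z=o+\rho e$ and $z'=o+\rho e'$, where $o$ is on the line $x_jx_k$, $\rho>0$, and $e,e'$ are unit vectors orthogonal to that line. By \eqref{nearest}, some nearest point of $K_i$ to $z$ has the form $o'+\sigma e$, with $o'$ on the line and $0\le\sigma\le\rho$. Hence
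\[
c_i(z')^2\le|z'-o'-\sigma e|^2=c_i(z)^2+\rho\sigma|e-e'|^2\le c_i(z)^2+|z-z'|^2 .
\]
The same holds with $z$ and $z'$ exchanged. So $c_i^2$ has zero derivative along the sphere of such points, which is connected since $d\ge3$. Thus $K_i$ is invariant under every isometry that fixes $x_j$ and $x_k$.

Suppose that $f=x_i$ when $(x_i,x_j,x_k)=(0,a,b)$, with $a,b$ linearly independent. Let $G$ be the set of orthogonal maps $Q$ for which the same holds at $(0,Qa,Qb)$. Take $Q\in G$, $\lambda\in\{1,2\}$ and an orthogonal map $P$ fixing $a-\lambda b$. The triangles $(0,Qa,\lambda Qb)$ and $(0,QPa,\lambda QPb)$ are congruent and have the same vector $x_j-x_k$. After a translation, they differ by an isometry fixing $x_j$ and $x_k$. With Step 1, this gives $QP\in G$.

So $G$ contains the group generated by the stabilizers of the nonparallel vectors $a-b$ and $a-2b$. This is the whole orthogonal group. To see it, turn $a-b$ slightly about $a-2b$, and then about its own original direction. The orbit of $a-b$ thus contains a spherical cap around $a-b$. It then contains such a cap around each of its points, so it is the whole sphere. A transitive subgroup that contains a full stabilizer is the whole group.

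\textit{Step 3. The critical angle is $3\pi/4$.} Let $\theta_i$ be the infimum of the angles at $x_i$ for which $f=x_i$, with $\theta_i=\pi$ if there is no such triangle. If $f=x_i$, then $x_i$ is the point of $[x_i,x_k]\subseteq K_j$ nearest to $x_j$. So $\theta_i\ge\pi/2$. If $\theta_i<\pi$, the infimum is attained, by continuity.

Given a triangle, consider the closed half-plane that is bounded by the line $x_jx_k$ and contains $x_i$. Let $\Lambda_i$ consist of $[x_j,x_k]$ and the points of this half-plane that see $[x_j,x_k]$ at an angle of at least $\theta_i$. It is a convex circular segment, possibly degenerate, whose arc meets its base at the angle $\pi-\theta_i$. Its arc and base lie in $K_i$, and $t_i\in\Lambda_i$. Therefore, whenever $x_i\notin\Lambda_i$, the point $t_i$ is the projection of $x_i$ onto $\Lambda_i$.

Take a triangle with angle $\gamma\in[\pi/2,\pi)$ at $x_i$. Its angle at $x_j$ is acute, so $x_j\notin\Lambda_j$. The projection of $x_j$ onto $\Lambda_j$ is the corner $x_i$ exactly when $\gamma-(\pi-\theta_j)\ge\pi/2$. By \eqref{vertex}, $\theta_i=3\pi/2-\theta_j$. This holds for all pairs $i\ne j$, so $\theta_1=\theta_2=\theta_3=3\pi/4$.

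\textit{Step 4. A contradiction.} Take $x_1=(0,0)$, $x_2=(1,0)$ and $x_3=(0,1)$ in some plane. The arc of $\Lambda_1$ has center $o_1=(1,1)$ and radius $1$. The arc of $\Lambda_2$ has center $o_2=(-1/2,1/2)$ and radius $\sqrt2/2$. For $i=1,2$, the segment $[x_i,o_i]$ crosses the arc of $\Lambda_i$, and the crossing point is $t_i$. By \eqref{nearest}, $f$ lies on both segments, so $f=(1/4,1/4)$. Then \eqref{nearest} gives both
\[
B=|f-o_1|-1=\frac{3\sqrt2}4-1<0.07
\]
and
\[
B=|f-o_2|-\frac{\sqrt2}2=\frac{\sqrt{10}-2\sqrt2}4>0.08 .
\]
So Case 4 cannot occur.
\end{proof}

\subsection{Any Number of Agents}

\begin{proof}[Proof of Theorem \ref{space}]
\textbf{If part.} A dictatorship is strategyproof. For $i\ne j$, we apply the mechanism of \citet{Cai2016} to these two agents. Fix $\alpha\in(0,1/4]$. Select the midpoint $g$ of their reports with probability $1-2\alpha$, and each of the points $g\pm\frac{1-2\alpha}{4\alpha}(x_i-x_j)$ with probability $\alpha$.

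Suppose that agent $i$ is at $t$ and reports $x_i$. Her distances to the two outer points sum to at least the distance between them. So her cost is at least
\[
(1-2\alpha)\big(|t-g|+|g-x_j|\big)\ge(1-2\alpha)|t-x_j| ,
\]
and equality holds throughout if $x_i=t$. The same applies to agent $j$, and the other agents have no influence. Now let $\alpha\to0$.

\textbf{Only if part.} Take $B$ from Lemma \ref{limit}. For $n=2$, the claim is Lemma \ref{two}. Let $n\ge3$, and partition $N$ into nonempty sets $P,Q,R$. Merging each set into one agent and applying Lemma \ref{three} gives $v(P)+v(Q)+v(R)=1$. By definition, $v(P\cup Q)=1-v(R)$. Hence $v$ is additive and $\sum_iv(\{i\})=1$.

So either $v(\{i\})=1$ for some $i$, or $v(\{i\})=v(\{j\})=1/2$ for some $i\ne j$. The hypothesis of Lemma \ref{extend} holds by Lemma \ref{two} in the first case, and by Lemma \ref{three} in the second. Lemma \ref{extend} completes the proof.
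\end{proof}

\subsection{Discussion}

The extra hypothesis for $d=2$ cannot be dropped. The coordinatewise median of three agents in the plane is a continuous, equivariant and strategyproof rule.

For $n\ge3$, no anonymous rule satisfying the hypotheses of Theorem \ref{space} is virtually strategyproof. In particular, for $n\ge3$ the center of the smallest enclosing ball is virtually strategyproof on the line and in no higher dimension.

\section{Conclusion and Future Work}

In unanimous mechanisms, rare distant outcomes act as a tax that all agents pay equally. On the line we determined exactly which rules such a tax can support. Among monotone equivariant rules, it allows the planner to take the midpoint of two strategyproof rules and nothing more. The same holds for continuous equivariant rules in dimension at least three. This rigidity also explains why, among seminorm measures of inequality, only multiples of the maximum envy admit the ratio $1+O(1/\beta^2)$ on a relative interval.

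Several questions remain open. We have not classified planar rules that do not commute with orthogonal maps, or rules in $\R^d$ that may leave the convex hull. We do not know whether Theorem \ref{space} is stable with constants independent of $n$. It would also be interesting to find the virtually strategyproof rules on unbounded trees and for several facilities.

\end{document}
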